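\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{A Sharp Exponential Improvement of the Pathwise Dual Bound\\ in Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
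\maketitle

\begin{abstract}
Pathwise duality bounds the value $V$ of a drift control problem from below by the expectation of a penalized pathwise value $v$. We determine how far this bound can be raised by using a nonlinear mean. Let $\bar v$ be the average of $v$ over a Brownian path and its negative. Let $\lambda_*$ be the largest $\lambda\ge0$ for which $H(x,p)+\frac\lambda2|\sigma(x)^\top p|^2$ is concave in $p$, where $H$ is the Hamiltonian. For regular coefficients, closed convex velocity--cost sets and a running cost bounded below, we prove that a $C^2$ function $\phi$ with $\phi'>0$ satisfies $\bE\phi(\bar v)\le\phi(V)$ for all horizons, initial states, terminal costs and penalties if and only if $\phi''\le\lambda_*\phi'$. For bounded drifts, $\lambda_*=0$ and no such mean improves on the expectation. When $\lambda_*>0$, the best one is $\lambda_*^{-1}\log\bE e^{\lambda_*\bar v}$. This gives a lower bound on the duality gap of every penalty, and a confidence margin $\log(1/\delta)/(\lambda_*M)$ for $M$ exactly solved antithetic pairs. In the two linear quadratic benchmarks of [M.~Lauri\`ere and J.~Yang, arXiv:2604.08155], the improved bound is exact for every affine penalty. The simplest special case of the inequality is the functional Blaschke--Santal\'o inequality.
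\end{abstract}

\section{Introduction}

Neural network methods produce policies for stochastic control problems in high dimension, usually without an error estimate. Simulating such a policy bounds the value
\[
V=\inf_u\bE\left[\int_0^Tr(X_t,u_t)\,\dd t+g(X_T)\right],\qquad \dd X_t=b(X_t,u_t)\,\dd t+\sigma(X_t)\,\dd W_t,
\]
from above. Pathwise duality supplies a bound from below. One reveals the Brownian path $\omega$ to the controller, charges a martingale penalty for this information, and solves
\[
v(\omega)=\inf_u\left\{\int_0^Tr(x_t,u_t)\,\dd t+g(x_T)-\int_0^Tz(t,x_t)\cdot\dd\omega_t\right\}.
\]
For every penalty $z$,
\begin{equation}\label{eq:weak}
\bE[v]\le V.
\end{equation}

Lauri\`ere and Yang \cite{LY} build a general numerical method on \eqref{eq:weak}. They take $z$ from a trained network and estimate $\bE[v]$ by Monte Carlo. Each sample requires the solution of a deterministic control problem, so it is natural to ask whether these expensive samples contain a better lower bound than their mean. We answer this question for all means of the form $\phi^{-1}(\bE\phi(\cdot))$ with $\phi\in C^2$ and $\phi'>0$.

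\vskip 2pt
\noindent\textbf{Related works.} The dual approach goes back to Davis and Burstein \cite{DB}, Rogers \cite{Rogers}, and Brown, Smith and Sun \cite{BSS}. Continuous-time versions of Rogers' formula are proved in \cite{DFG,HLR}. Recent work covers controlled diffusion coefficients \cite{BdF} and random coefficients \cite{BDFF}. The dual bounds in these papers are expectations of pathwise values, and they are tightened by choosing a better penalty. Here the penalty is fixed and arbitrary.

Our second source is convex geometry. For $b=u$, $r=\frac12|u|^2$, $\sigma=I$ and $z=0$, our inequality is the functional Blaschke--Santal\'o inequality of Ball \cite{Ball} and Artstein-Avidan, Klartag and Milman \cite{AKM}. Fathi \cite{Fathi} found its dual form, a symmetrized Talagrand inequality. Courtade, Fathi and Mikulincer \cite{CFM} proved the latter by time reversal of Brownian motion, and Lehec \cite{Lehec25} recast their argument in Borell's variational framework. The idea of pairing a forward-adapted process with a backward-adapted one, which we use in Section~\ref{sec:noise}, comes from these two papers. To our knowledge, the extension to general control problems with penalties, its converse, and the consequences for dual bounds are new.

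\vskip 2pt
\noindent\textbf{Main contributions.} We work under Assumption~\ref{ass}, which asks for regular coefficients, a running cost bounded below, and closed convex velocity--cost sets. Set
\begin{gather}
H(x,p)=\inf_{u\in U}\{\langle p,b(x,u)\rangle+r(x,u)\},\qquad \bar v(\omega)=\tfrac12\big(v(\omega)+v(-\omega)\big),\notag\\
\lambda_*=\max\left\{\lambda\ge0:\ p\mapsto H(x,p)+\tfrac\lambda2|\sigma(x)^\top p|^2\text{ is concave for every }x\right\}.\label{eq:lambda}
\end{gather}
If $\lambda_*>0$, then for every penalty
\begin{equation}\label{eq:main}
\bE[v]\ \le\ \frac1{\lambda_*}\log\bE\big[e^{\lambda_*\bar v}\big]\ \le\ V
\end{equation}
(Theorem~\ref{thm:exp}). The middle term needs no optimization beyond the inner problems. Its distance from $\bE[v]$ is a lower bound on the duality gap in \eqref{eq:weak}.

Our main result, Theorem~\ref{thm:iff}, shows that \eqref{eq:main} is the limit for each fixed choice of $(b,r,\sigma)$. A mean $\phi^{-1}(\bE\phi(\bar v))$ is a valid lower bound for all horizons, initial states, terminal costs and penalties exactly when $\phi''\le\lambda_*\phi'$. With a bounded drift, as in the standing assumption of \cite{LY}, we have $\lambda_*=0$, and the expectation cannot be improved in this way.

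In the first two numerical examples of \cite{LY}, however, $\lambda_*=1$. There the second inequality in \eqref{eq:main} is an equality for every affine penalty, however poor (Proposition~\ref{prop:lq}). We also show that the average of $M$ exact samples of $\bar v$ exceeds $V+t$ with probability at most $e^{-\lambda_*Mt}$, and that the rate $\lambda_*$ is optimal (Corollary~\ref{cor:mc}). This bound involves neither the dimension, the horizon nor the penalty.

\vskip 2pt
\noindent\textbf{Organization of the paper.} Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:noise} extends weak duality to non-Brownian noise. Section~\ref{sec:main} proves the exponential bound and its optimality. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\section{Primal and dual formulations}\label{sec:setting}

The coefficients $b:\R^d\times U\to\R^d$, $r:\R^d\times U\to\R$ and $\sigma:\R^d\to\R^{d\times d}$ are fixed. The following conditions are in force throughout.

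\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item The set $U\subset\R^k$ is nonempty and closed, $b$ and $r$ are continuous, and $r$ is bounded below. For each fixed $u$, $b(\cdot,u)$ is Lipschitz and $r(\cdot,u)$ has at most quadratic growth.
\item The function $\sigma$ is Lipschitz, of class $C^3$, and not identically zero.
\item The Hamiltonian $H$ is finite and continuous. For each $x$, the set $\{(b(x,u),\ell):u\in U,\ \ell\ge r(x,u)\}$ is closed and convex.
\end{enumerate}
\end{assumption}

Convexity of these sets is also part of \cite[Assumption 3]{LY}. Since $H$ is concave in $p$ and $\sigma\not\equiv0$, the maximum in \eqref{eq:lambda} exists and is finite. Every $\lambda\in[0,\lambda_*]$ has the concavity property in \eqref{eq:lambda}.

Let $T>0$ and $x_0\in\R^d$. Let $g$ be continuous with at most quadratic growth, and let $z\in C^2([0,T]\times\R^d;\R^d)$ have at most linear growth. Let $W$ be the coordinate process under Wiener measure $\bP$. A pair $(X,u)$ is \emph{admissible} if it is progressively measurable for the Brownian filtration, solves the state equation from $x_0$, and satisfies $\bE\int_0^T(|b|^2+|r|)(X_t,u_t)\,\dd t<\infty$. Then $\bE\sup_t|X_t|^2<\infty$. The value $V$ is the infimum of the expected cost $J[u]$ over admissible pairs.

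As in \cite{DFG}, rough integrals give a meaning to the inner problem. Write $\omega_{s,t}=\omega_t-\omega_s$. Let $\Omega_0$ be the set of continuous paths starting at $0$ with three properties. The left-point dyadic Riemann sums for $\int_0^t\omega\otimes\dd\omega$ converge uniformly in $t$. The dyadic quadratic variation is $tI$. Finally, with $\mathbb W_{s,t}=\int_s^t\omega_{s,\tau}\otimes\dd\omega_\tau$,
\[
\|\omega\|_*:=\|\omega\|_{5/2\text{-var}}+\|\mathbb W\|_{5/4\text{-var}}^{1/2}<\infty .
\]
This Borel set is symmetric and has full measure, and $\|W\|_*$ has moments of all orders.

A continuous path $x$ is \emph{controlled} by $\omega\in\Omega_0$ if $x_{s,t}-\sigma(x_s)\omega_{s,t}$ has finite $5/4$-variation. For $f\in C^2$, the integral $\int f(t,x_t)\,\dd\omega_t$ is then the limit of Riemann sums with terms $f(s,x_s)\omega_{s,t}+\nabla_xf(s,x_s)\sigma(x_s)\mathbb W_{s,t}$. We use the following standard facts \cite{FH,FV,FZ} about controlled solutions of
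\begin{equation}\label{eq:rde}
x_t=x_0+\int_0^t\beta_s\,\dd s+\int_0^t\sigma(x_s)\,\dd\omega_s,\qquad\beta\in L^1 .
\end{equation}
\begin{enumerate}
\item[(R1)] An It\^o solution with adapted drift is almost surely a controlled solution, and the rough integrals along it agree with the It\^o integrals.
\item[(R2)] It\^o's formula holds for $C^3$ functions along every controlled solution.
\item[(R3)] Given $x_0$, there are $\delta_0,C>0$, independent of $T$, with the following property. If $\|\omega\|_*\le\delta_0$ and $\|\beta\|_{L^1}\le\delta_0$, then \eqref{eq:rde} has a unique solution, which stays in the open unit ball around $x_0$. If $x^0$ is the solution for $\beta=0$, then for all $t$
\[
|x^0_t-x_0-\sigma(x_0)\omega_t|\le C\|\omega\|_*^2,\qquad
\Big|x_t-x^0_t-\int_0^t\beta_s\,\dd s\Big|\le C\|\omega\|_*\|\beta\|_{L^1}.
\]
\item[(R4)] Let $\theta\in L^1$ and $\tilde\omega=\omega+\int_0^\cdot\theta\,\dd s$. Then $\tilde\omega\in\Omega_0$, the paths $\omega$ and $\tilde\omega$ control the same paths, and $\int f\,\dd\tilde\omega=\int f\,\dd\omega+\int f\theta\,\dd t$.
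\end{enumerate}
The estimates in (R3) follow from the contraction argument that constructs the solution. For (R4), note that the shift changes $\mathbb W_{s,t}$ by $o(1)\int_s^t|\theta|$ as $t-s\to0$.

A \emph{pathwise pair} $(x,u)$ for $\omega$ consists of a measurable control $u$ and a controlled solution of \eqref{eq:rde} with $\beta_t=b(x_t,u_t)$, such that $r(x_t,u_t)$ is integrable. We set
\[
\cC(x,u)=\int_0^Tr(x_t,u_t)\,\dd t+g(x_T)-\int_0^Tz(t,x_t)\cdot\dd\omega_t,\qquad v(\omega)=\inf\cC(x,u),
\]
where the infimum is over pathwise pairs. All these conditions are Borel, so $v$ is universally measurable \cite[Chapter 7]{BS}. Constant controls show that $V<\infty$ and that $v<\infty$ almost surely. We call $(T,x_0,g,z)$ an \emph{instance} if also $V>-\infty$ and $v>-\infty$ almost surely.

\section{Weak duality under a change of noise}\label{sec:noise}

We evaluate $v$ on a Brownian motion with an added drift. The pathwise controller can cancel this drift, and Lemma~\ref{lem:price} bounds the cost of doing so. Theorem~\ref{thm:noise} shows that the penalty is unaffected on average when the drift is centered and independent of the past.

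In this section $\Lambda$ is a symmetric positive semidefinite matrix, $|\eta|_\Lambda^2=\langle\Lambda\eta,\eta\rangle$, and we assume that
\begin{equation}\label{eq:Lambda}
p\mapsto H(x,p)+\tfrac12|\sigma(x)^\top p|_\Lambda^2\quad\text{is concave for every }x.
\end{equation}
By Assumption~\ref{ass}(3) and convex duality,
\[
L(x,\beta):=\sup_p\{H(x,p)-\langle p,\beta\rangle\}=\min\{r(x,u):b(x,u)=\beta\},
\]
with $\min\emptyset=+\infty$. The function $L$ is lower semicontinuous and bounded below.

\begin{lemma}\label{lem:price}
If $L(x,\beta)<\infty$ and $\eta$ is a centered square-integrable random vector, then
\[
\bE L\big(x,\beta-\sigma(x)\Lambda\eta\big)\le L(x,\beta)+\tfrac12\bE|\eta|_\Lambda^2 .
\]
\end{lemma}

\begin{proof}
Write $\sigma=\sigma(x)$. For $y\in\R^d$, completing the square gives
\[
F(y):=L(x,\beta-\sigma\Lambda y)-\tfrac12|y|_\Lambda^2
=\sup_p\left\{H(x,p)+\tfrac12|\sigma^\top p|_\Lambda^2-\langle p,\beta\rangle-\tfrac12|y-\sigma^\top p|_\Lambda^2\right\}.
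\]
The expression in braces is jointly concave in $(p,y)$, so $F$ is concave. Since $F>-\infty$ and $F(y)+F(-y)\le2F(0)<\infty$, it is finite. Jensen's inequality gives $\bE F(\eta)\le F(0)$.
\end{proof}

\begin{theorem}\label{thm:noise}
Assume \eqref{eq:Lambda}. On any probability space, let $B$ be a Brownian motion and $\eta$ a measurable process with $\bE\int_0^T|\eta_t|^2\dd t<\infty$. Suppose that, for almost every $t$, the vector $\eta_t$ is centered and independent of $(B_s)_{s\le t}$. Then, for every instance,
\begin{equation}\label{eq:noise}
\bE\,v\Big(B+\int_0^\cdot\Lambda\eta_s\,\dd s\Big)\le V+\frac12\,\bE\int_0^T|\eta_t|_\Lambda^2\,\dd t .
\end{equation}
\end{theorem}

\begin{proof}
Take an admissible pair $(X,u)$ and realize it as a functional of $B$. Put
\[
\theta_t=\Lambda\eta_t,\qquad\tilde\beta_t=b(X_t,u_t)-\sigma(X_t)\theta_t,\qquad\ell_t=L(X_t,\tilde\beta_t).
\]
For almost every $t$, the vector $\eta_t$ is independent of $(X_t,u_t)$. Conditioning on $(X_t,u_t)$ and using Lemma~\ref{lem:price}, we get
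\begin{equation}\label{eq:ell}
\bE\ell_t\le\bE r(X_t,u_t)+\tfrac12\bE|\eta_t|_\Lambda^2 .
\end{equation}
In particular, $\ell$ is integrable in time almost surely. For each such outcome, Filippov's lemma \cite{MW} gives a measurable control $\tilde u$ with $b(X_t,\tilde u_t)=\tilde\beta_t$ and $r(X_t,\tilde u_t)=\ell_t$ for almost every $t$.

By (R1) and (R4), $(X,\tilde u)$ is a pathwise pair for $B+\int_0^\cdot\theta\,\dd s$. Hence
\[
v\Big(B+\int_0^\cdot\theta_s\,\dd s\Big)\le\int_0^T\ell_t\,\dd t+g(X_T)-\int_0^Tz(t,X_t)\cdot\dd B_t-\int_0^T\langle z(t,X_t),\theta_t\rangle\,\dd t .
\]
Every term on the right is integrable. The It\^o integral has mean zero. So does the last integral, because $\theta_t$ is centered and independent of $X_t$. By \eqref{eq:ell}, the right side has mean at most $J[u]+\frac12\bE\int_0^T|\eta_t|_\Lambda^2\dd t$. Now take the infimum over admissible pairs.
\end{proof}

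The choice $\Lambda=0$ gives \eqref{eq:weak}. To use the theorem with $\Lambda=\lambda I$, we represent a measure by a drift in reversed time. Write $\Ent(\mu)$ for relative entropy with respect to $\bP$.

\begin{corollary}\label{cor:ent}
Let $0<\lambda\le\lambda_*$. If $\Ent(\mu)<\infty$ and $\bE_\mu W_t=0$ for all $t$, then every instance satisfies $\bE_\mu v\le V+\Ent(\mu)/\lambda$.
\end{corollary}

\begin{proof}
The process $\hat W_s=W_T-W_{T-s}$ is a $\bP$-Brownian motion. Let $(\hat{\mathcal F}_s)$ be its filtration. F\"ollmer's theorem \cite{Follmer} (see also \cite{Lehec13}) gives an $\hat{\mathcal F}$-adapted process $\hat\theta$ such that $\hat B=\hat W-\int_0^\cdot\hat\theta\,\dd s$ is an $\hat{\mathcal F}$-Brownian motion under $\mu$ and $\Ent(\mu)=\frac12\bE_\mu\int_0^T|\hat\theta_s|^2\dd s$.

Put $B_t=\hat B_T-\hat B_{T-t}$ and $\theta_t=\hat\theta_{T-t}$, so that $W=B+\int_0^\cdot\theta\,\dd s$. Under $\mu$, the path $(B_s)_{s\le t}$ is independent of $\hat{\mathcal F}_{T-t}$, and hence of $\theta_t$. Moreover, $\int_0^t\bE_\mu\theta_s\,\dd s=0$ for all $t$. Apply Theorem~\ref{thm:noise} with $\Lambda=\lambda I$ and $\eta=\theta/\lambda$.
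\end{proof}

\section{The optimal mean of the pathwise values}\label{sec:main}

\subsection{The exponential bound}

For $a\in L^2([0,T];\R^d)$, write $W(a)=\int_0^Ta_t\cdot\dd W_t$.

\begin{theorem}\label{thm:exp}
Let $0<\lambda\le\lambda_*$. For every instance there is a deterministic $a\in L^2$ such that
\begin{equation}\label{eq:exp}
\bE\big[e^{\lambda\bar v}\big]\le\bE\big[e^{\lambda(v-W(a))}\big]\le e^{\lambda V}.
\end{equation}
Consequently, if $\bE v>-\infty$, then
\begin{equation}\label{eq:gap}
V-\bE v\ \ge\ \frac1\lambda\log\bE\big[e^{\lambda(\bar v-\bE v)}\big].
\end{equation}
Moreover, $\bE v=V$ only if $v=V+W(a)$ almost surely.
\end{theorem}

\begin{proof}
We choose $a$ as one chooses the Santal\'o point in \cite{AKM}. For $n\ge1$, let
\[
f_n=\lambda\min(v,n),\qquad\Psi_n(a)=\log\bE\big[e^{f_n-W(a)}\big].
\]
Since $f_n$ is bounded above, $\Psi_n$ is finite, convex, continuous and Gateaux differentiable on $L^2$. Choose $C$ with $\bP(f_1\ge-C)\ge15/16$. Since $\bP(-W(a)\ge\|a\|)\ge1/8$, we have
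\[
\Psi_n(a)\ge\Psi_1(a)\ge\|a\|-C-\log16 .
\]
Thus $\Psi_n$ has a minimizer $a_n$.

Let $\mu_n$ have density $\exp(f_n-W(a_n)-\Psi_n(a_n))$. This density is square integrable, and $f_n\in L^1(\mu_n)$. The first-order condition says that $\bE_{\mu_n}W(a)=0$ for every $a$. Corollary~\ref{cor:ent} therefore gives
\[
\Psi_n(a_n)=\bE_{\mu_n}f_n-\Ent(\mu_n)\le\lambda V .
\]
The sets $\{\Psi_n\le\lambda V\}$ are thus nonempty, weakly compact and decreasing. Let $\lambda a$ be a common point. Monotone convergence gives the second inequality in \eqref{eq:exp}.

Since $W(a)$ is odd in $\omega$, the variable $e^{\lambda\bar v}$ is the geometric mean of the values of $e^{\lambda(v-W(a))}$ at $\omega$ and $-\omega$. The first inequality in \eqref{eq:exp} follows by Cauchy--Schwarz, and \eqref{eq:gap} is a rearrangement. If $\bE v=V$, then equality holds in Jensen's inequality for $e^{\lambda(v-W(a))}$, so $v-W(a)=V$.
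\end{proof}

\begin{remark}
Some centering is necessary. Adding a constant vector $\gamma$ to $z$ subtracts $\langle\gamma,W_T\rangle$ from $v$. This leaves $V$ and $\bar v$ unchanged, while $\bE e^{\lambda v}\to\infty$ as $|\gamma|\to\infty$.
\end{remark}

\subsection{No larger mean is valid}

\begin{theorem}\label{thm:iff}
Let Assumption~\ref{ass} hold, and let $\phi\in C^2(\R)$ satisfy $\phi'>0$. Then $\bE\phi(\bar v)\le\phi(V)$ for every instance if and only if $\phi''\le\lambda_*\phi'$ on $\R$. Among the means $\phi^{-1}(\bE\phi(\cdot))$ with this property, the largest is the expectation if $\lambda_*=0$, and $\lambda_*^{-1}\log\bE e^{\lambda_*(\cdot)}$ if $\lambda_*>0$.
\end{theorem}

\begin{proof}
{\bf Step 1.} We prove sufficiency by the classical comparison of means \cite{Pratt}. If $\phi''\le\lambda_*\phi'$, then $e^{-\lambda_*y}\phi'(y)$ is nonincreasing. Integration gives, for all $y$ and $y_0$,
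\[
\phi(y)\le\phi(y_0)+\phi'(y_0)\,\frac{e^{\lambda_*(y-y_0)}-1}{\lambda_*},
\]
where the fraction means $y-y_0$ if $\lambda_*=0$. Taking $y=\bar v$ and $y_0=V$, we conclude by \eqref{eq:exp} or \eqref{eq:weak}. Taking for $y_0$ the exponential mean, or the expectation if $\lambda_*=0$, gives the last assertion.

{\bf Step 2.} For necessity, we construct instances with short horizon. Fix $c\in\R$ with $\kappa:=\phi''(c)/\phi'(c)>0$. We must show that $\kappa\le\lambda_*$. Fix $x_0,p,\xi\in\R^d$ with $|\sigma(x_0)^\top\xi|=1$, and fix $\varepsilon,\nu>0$. The function
\[
\chi(s,y)=\varepsilon e^{-\nu^2(1-s)/2}\cos(\nu y)
\]
solves $\chi_s+\frac12\chi_{yy}=0$. Let $\cB_j$ be the closed ball of radius $j$ around $x_0$. Let $\zeta$ be a smooth cutoff equal to $1$ on $\cB_1$ and supported in $\cB_2$. For $T\le1$, set
\begin{gather*}
g(x)=c+\zeta(x)\langle p,x-x_0\rangle,\qquad
h(t,x)=\zeta(x)\sqrt T\,\chi\Big(\frac tT,\frac{\langle\xi,x-x_0\rangle}{\sqrt T}\Big),\\
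f=g-h,\qquad z=\sigma^\top\nabla f,\qquad\cR=\partial_tf+\tfrac12\Tr(\sigma\sigma^\top\nabla^2f).
\end{gather*}
Below, constants $C$ do not depend on $T$, on $\omega$ or on the control.

The functions $h$, $\nabla f$ and $\cR$ vanish outside $\cB_2$, and they satisfy $|h|\le C\sqrt T$, $|\nabla f|+|\nabla h|\le C$ and $|\cR|\le C/\sqrt T$. On $\cB_1$ we have $\cR=\frac1{2\sqrt T}\chi_{yy}\,(1-|\sigma(x)^\top\xi|^2)$, so
\begin{equation}\label{eq:R}
|\cR|\le C\frac{|x-x_0|}{\sqrt T},\qquad|\nabla\cR|\le C\Big(\frac1{\sqrt T}+\frac{|x-x_0|}T\Big)\qquad\text{on }\cB_1 .
\end{equation}
For each $m>0$ there is $C_m$ such that
\begin{equation}\label{eq:coercive}
r(x,u)+\langle p',b(x,u)\rangle\ge m|b(x,u)|-C_m\qquad\text{for }x\in\cB_2,\ |p'|\le m .
\end{equation}
To see this, use the definition of $H$ at $p'-mb/|b|$ and the boundedness of $H$ on compact sets.

By (R2), every pathwise pair satisfies
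\begin{equation}\label{eq:cost}
\cC(x,u)=c+h(T,x_T)-h(0,x_0)+\int_0^T\big[r+\langle\nabla f,b\rangle+\cR\big]\,\dd t .
\end{equation}
Using \eqref{eq:coercive} on $\cB_2$ and the lower bound on $r$ elsewhere, we obtain
\begin{equation}\label{eq:crude}
\cC(x,u)\ge c-C\sqrt T+\int_0^T|b(x_t,u_t)|\,\mathbf 1_{\cB_2}(x_t)\,\dd t .
\end{equation}
For an admissible pair, It\^o's formula gives
\[
J[u]=c+\bE\int_0^T\big[r+\langle\nabla g,b\rangle+\tfrac12\Tr(\sigma\sigma^\top\nabla^2g)\big]\,\dd t\ge c-CT.
\]
So we have defined an instance. Testing with constant controls, and using $\nabla^2g(x_0)=0$, we get
\begin{equation}\label{eq:Vupper}
V\ge c-CT,\qquad\limsup_{T\to0}\frac{V-c}T\le H(x_0,p).
\end{equation}

{\bf Step 3.} We bound the drift of pairs that are close to optimal. Realize the noise as $\omega_t=\sqrt TB_{t/T}$, with one Brownian motion $B$ on $[0,1]$. Then $G_s=\langle\sigma(x_0)^\top\xi,B_s\rangle$ is a standard Brownian motion. Define the bounded random variables
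\[
q_s=\chi_y(1,G_1)-\chi_y(s,G_s),\qquad Q=\int_0^1H(x_0,p+q_s\xi)\,\dd s .
\]
Let $x^0$ be the It\^o solution with zero drift, and put
\[
N=h(T,x_T^0)-h(0,x_0)+\int_0^T\cR(t,x_t^0)\,\dd t .
\]
Then $|N|\le C\sqrt T$, and It\^o's formula gives $\bE N=\bE g(x_T^0)-c=o(T)$.

Call a pathwise pair \emph{competitive} if $\cC(x,u)\le c+N+TQ$. The event $\mathcal G=\{\|\omega\|_*\le\delta_0\}$ satisfies $\bP(\mathcal G^c)=O(T^2)$, because $\|\omega\|_*=\sqrt T\|B\|_*$. Work on $\mathcal G$, with $T$ small. By \eqref{eq:crude}, a competitive pair has $\int_0^T|b|\mathbf 1_{\cB_2}\dd t\le C\sqrt T<\delta_0$. Applying (R3) up to the first exit time from $\cB_1$ shows that there is no exit. Hence $D:=\int_0^T|b|\,\dd t<\delta_0$ and $\sup_t|x_t-x_t^0|\le CD$. By \eqref{eq:cost},
\begin{equation}\label{eq:diff}
\begin{aligned}
\cC(x,u)-c-N={}&h(T,x_T)-h(T,x_T^0)+\int_0^T\big[\cR(t,x_t)-\cR(t,x_t^0)\big]\,\dd t\\
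&+\int_0^T\big[r+\langle p-\nabla h(t,x_t),b\rangle\big]\,\dd t .
\end{aligned}
\end{equation}
By \eqref{eq:R}, the first line on the right is at most $CD$ in absolute value. Taking $m$ large in \eqref{eq:coercive} yields $\cC(x,u)-c-N\ge D-CT$. Therefore every competitive pair satisfies
\begin{equation}\label{eq:D}
D\le CT,\qquad\cC(x,u)\ge c+N-CT\qquad\text{on }\mathcal G .
\end{equation}
Set $\rho_T=\min\{(v-c-N)/T,\,Q\}$. From \eqref{eq:D} and \eqref{eq:crude},
\begin{equation}\label{eq:dom}
|\rho_T|\le C+CT^{-1/2}\mathbf 1_{\mathcal G^c}.
\end{equation}

{\bf Step 4.} We identify the limit as $T\to0$ along any sequence. Fix a typical path $B$. The event $\mathcal G$ holds for all small $T$. By (R3) and \eqref{eq:D}, uniformly in $t$ and over competitive pairs,
\[
x_t=x_0+\sqrt T\sigma(x_0)B_{t/T}+O(T),\qquad x_t-x_t^0=\int_0^tb\,\dd s+O(T^{3/2}).
\]
It follows that
\begin{gather*}
\nabla h(t,x_t)=\chi_y(t/T,G_{t/T})\xi+o(1),\\
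h(T,x_T)-h(T,x_T^0)=\chi_y(1,G_1)\int_0^T\langle\xi,b\rangle\,\dd t+o(T).
\end{gather*}
By \eqref{eq:R}, the integral of the $\cR$ terms in \eqref{eq:diff} is $O(T^{3/2})$. Hence
\[
\cC(x,u)-c-N=\int_0^T\big[r+\langle p+q_{t/T}\xi,b\rangle\big]\,\dd t+o(T)\ge TQ+o(T),
\]
where we used the definition and the continuity of $H$. Thus $\rho_T\to Q$ almost surely, and in $L^1$ by \eqref{eq:dom}. The same estimates show that $N/\sqrt T\to\chi(1,G_1)-\chi(0,0)$. This limit is centered and even in $B$.

Let $\Delta$ be the average of $N+T\rho_T$ over $B$ and $-B$. We have shown that
\begin{gather*}
\bar v\ge c+\Delta,\qquad|\Delta|\le C\sqrt T,\\
\bE\Delta=T\,\bE Q+o(T),\qquad\bE\Delta^2=T\Var\chi(1,G_1)+o(T).
\end{gather*}
By hypothesis, $\bE\phi(c+\Delta)\le\phi(V)$. Expanding $\phi$ at $c$ and using \eqref{eq:Vupper}, we obtain
\begin{equation}\label{eq:key}
\int_0^1\bE H(x_0,p+q_s\xi)\,\dd s+\frac\kappa2\Var\chi(1,G_1)\le H(x_0,p).
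\end{equation}

{\bf Step 5.} We deduce concavity. The process $\chi_y(s,G_s)$ is a martingale, and it is the It\^o integrand of $\chi(1,G_1)$. Hence $\bE q_s=0$ and
\begin{align*}
\Var\chi(1,G_1)&=\tfrac12\varepsilon^2(1-e^{-\nu^2})^2,\\
\int_0^1\bE q_s^2\,\dd s&=\bE\chi_y(1,G_1)^2-\Var\chi(1,G_1)
=\tfrac12\varepsilon^2\nu^2(1-e^{-2\nu^2})-\Var\chi(1,G_1).
\end{align*}
Both quantities are $\frac12\varepsilon^2\nu^4(1+o(1))$ as $\nu\to0$.

The law of $q$ does not depend on $p$. So \eqref{eq:key} also holds for the convolution $\tilde H$ of $H(x_0,\cdot)$ with any smooth compactly supported probability density. Expand to second order as $\varepsilon\to0$, and then let $\nu\to0$. This gives
\[
\langle\nabla^2\tilde H(p)\xi,\xi\rangle\le-\kappa|\sigma(x_0)^\top\xi|^2 .
\]
By homogeneity, the inequality holds whenever $\sigma(x_0)^\top\xi\ne0$. For the remaining $\xi$ it holds because $\tilde H$ is concave. Removing the convolution, we see that $H(x_0,p)+\frac\kappa2|\sigma(x_0)^\top p|^2$ is concave in $p$ for every $x_0$. Thus $\kappa\le\lambda_*$.
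\end{proof}

\begin{remark}
If $b$ is bounded, then $H(x,p)\ge-C(1+|p|)$. A concave function has an affine majorant, so $\lambda_*=0$.

If moreover $r$ is bounded and $\sigma$ is constant, even more general statistics are ruled out. Take $z=0$ and $g(x)=\psi(|\langle\xi,x-x_0\rangle|/\sqrt T)$, with $\psi$ bounded and Lipschitz and $|\sigma^\top\xi|=1$. Every pair then costs $\psi(|G_1|)+O(\sqrt T)$. So $\bar v\to\psi(|G_1|)$ uniformly, and $V\to\bE\psi(|G_1|)$. The laws of $\psi(|G_1|)$ are dense for the $1$-Wasserstein distance. Hence any functional of the law of $\bar v$ that is continuous for this distance, and is a lower bound in all instances, is at most the expectation.
\end{remark}

\subsection{Monte Carlo confidence bounds}

Let $\bar v_1,\dots,\bar v_M$ be independent copies of $\bar v$, and let $\hat v_M$ be their average.

\begin{corollary}\label{cor:mc}
Let $\lambda>0$. The inequality
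\begin{equation}\label{eq:mc}
\bP(\hat v_M\ge V+t)\le e^{-\lambda Mt}
\end{equation}
holds for all instances, all $M\ge1$ and all $t\ge0$ if and only if $\lambda\le\lambda_*$.
\end{corollary}

\begin{proof}
If $\lambda\le\lambda_*$, then $\bE e^{\lambda M(\hat v_M-V)}\le1$ by \eqref{eq:exp}, and Markov's inequality applies. Conversely, \eqref{eq:mc} gives, for $0<\lambda'<\lambda$,
\[
\big(\bE e^{\lambda'(\bar v-V)}\big)^M=\bE e^{\lambda'M(\hat v_M-V)}\le\frac\lambda{\lambda-\lambda'} .
\]
Letting $M\to\infty$, we get $\bE e^{\lambda'\bar v}\le e^{\lambda'V}$. Theorem~\ref{thm:iff} then gives $\lambda'\le\lambda_*$.
\end{proof}

So, when $\lambda_*>0$,
\[
V\ge\hat v_M-\frac{\log(1/\delta)}{\lambda_*M}\qquad\text{with probability at least }1-\delta .
\]
The margin is of order $1/M$ and needs no variance estimate. This is consistent with the central limit theorem: by \eqref{eq:gap}, fluctuations of $\bar v$ force a duality gap, which offsets them. The estimator $\lambda_*^{-1}\log(M^{-1}\sum_me^{\lambda_*\bar v_m})$ is never smaller than $\hat v_M$, and its expectation is still at most $V$ by Jensen's inequality.

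\begin{remark}
These guarantees remain true if $v$ is replaced by a pathwise lower estimate. They do not cover the Wong--Zakai truncation of \cite{LY}, or an inner solver that overshoots. We do not use the generalized Hopf formula of \cite{LY}. Step 4 of its proof uses equality in the Fenchel--Young inequality in the state variable, which can fail when the Hamiltonian is not convex in that variable.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Linear quadratic control}

Let $U=\R^k$, let $\sigma\neq0$ be constant, and take
\[
b(x,u)=Ax+\sigma Su,\qquad r(x,u)=\tfrac12|u|^2+\tfrac12\langle Fx,x\rangle,
\]
where $F$ is positive semidefinite and $g$ is a convex polynomial of degree at most two. If $\sigma$ is invertible, every linear drift has this form. Condition \eqref{eq:Lambda} holds with $\Lambda=SS^\top$.

\begin{proposition}\label{prop:lq}
In this setting, let $z$ be any penalty that is affine in $x$. Then some process $\eta$ gives equality in \eqref{eq:noise}. If $SS^\top=\lambda I$ with $\lambda>0$, then $\lambda_*=\lambda$ and $\lambda^{-1}\log\bE e^{\lambda\bar v}=V$.
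\end{proposition}

\begin{proof}
Let $\mathcal V(t,x)$ be the quadratic solution of the HJB equation. Write $z=\sigma^\top\nabla\mathcal V-K_tx-k_t$. For a pathwise pair, put $\alpha_t=u_t+S^\top\sigma^\top\nabla\mathcal V(t,x_t)$. By (R2),
\[
\cC(x,u)=V+\frac12\int_0^T|\alpha_t|^2\dd t+\int_0^T(K_tx_t+k_t)\cdot\dd\omega_t .
\]
Let $\Phi(t,s)$ be the propagator of $\bar A_t=A-\sigma\Lambda\sigma^\top\nabla^2\mathcal V(t)$. Then
\[
x_t=m_t+\int_0^t\Phi(t,s)\sigma\,(\dd\omega_s+S\alpha_s\,\dd s)
\]
with $m$ deterministic, and $\alpha$ ranges over all of $L^2$. Define
\[
w_s=\int_s^T\Phi(t,s)^\top K_t^\top\,\dd W_t,\qquad\eta_s=\sigma^\top w_s,\qquad a_t=K_tm_t+k_t .
\]
The part of the cost that depends on $\alpha$ is $\int_0^T(\frac12|\alpha_s|^2+\langle S\alpha_s,\eta_s\rangle)\,\dd s$. It is minimized at $\alpha=-S^\top\eta$. The remaining double Wiener integral can be read as a backward It\^o integral, and we find
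\begin{equation}\label{eq:lq}
v=V+W(a)+\int_0^T\eta_s\cdot\overleftarrow{\dd W}_s-\frac12\int_0^T|\eta_s|_\Lambda^2\,\dd s .
\end{equation}
The last two terms are even in $W$, so $\bar v=v-W(a)$.

The process $\eta$ is backward adapted and Gaussian with bounded variance. Hence
\[
\mathcal E=\exp\Big(\int_0^T\Lambda\eta_s\cdot\overleftarrow{\dd W}_s-\frac12\int_0^T|\Lambda\eta_s|^2\dd s\Big)
\]
has mean one \cite[Section 6.2]{LS}. If $\Lambda=\lambda I$, then $\mathcal E=e^{\lambda(\bar v-V)}$, and $H+\frac\lambda2|\sigma^\top p|^2$ is affine in $p$. This proves the second assertion.

For general $\Lambda$, let $\mu=\mathcal E\cdot\bP$. By Girsanov's theorem, $B=W-\int_0^\cdot\Lambda\eta\,\dd s$ is a $\mu$-Brownian motion in reversed time. The process $w$ solves the linear equation
\[
w_s=\int_s^T(\bar A_t^\top+K_t^\top\Lambda\sigma^\top)w_t\,\dd t+\int_s^TK_t^\top\,\dd B_t .
\]
So, under $\mu$, the vector $\eta_s$ is centered Gaussian and independent of $(B_t)_{t\le s}$. Taking expectations in \eqref{eq:lq} gives $\bE_\mu v=V+\frac12\bE_\mu\int_0^T|\eta_s|_\Lambda^2\dd s$.
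\end{proof}

By \eqref{eq:lq}, the usual duality gap is $V-\bE v=\frac12\bE\int_0^T|\eta_s|_\Lambda^2\dd s$, which is quadratic in the error $K$ of the penalty. The change of noise removes all of it.

The linear quadratic and Ornstein--Uhlenbeck examples of \cite[Sections 5.1 and 5.2]{LY} both have $S=I$, after rescaling the control in the first. Hence $\lambda_*=1$. In the first example with $d=10$ and $z=0$, put $(\kappa_i)=(2,\,0.32,\,8,\dots,8)$. Then
\[
\bE v=\frac12+\frac12\sum_i\frac{\kappa_i}{1+\kappa_i}\approx4.510,\qquad
\log\bE e^{\bar v}=\frac12+\frac12\sum_i\log(1+\kappa_i)=V\approx9.977 .
\]
These are identities between expectations. With so poor a penalty, $e^{\bar v}$ has infinite variance, so a good penalty still matters for sampling. The margin in Corollary~\ref{cor:mc} is unaffected. With $500$ exact inner solves in $250$ pairs, it is below $0.012$ at level $95\%$ in both examples, in every dimension.

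\subsection{Sharpness of the margin for a fixed sample size}

Take $b=u$, $r=\frac12|u|^2$, $\sigma=I$, $T=1$, $x_0=0$, $z=0$ and $g=\frac\kappa2|x|^2$ with $\kappa>0$. Then $\lambda_*=1$ and
\[
\bar v=\frac{\kappa}{2(1+\kappa)}|W_1|^2,\qquad V=\frac d2\log(1+\kappa).
\]
Fix $M$ and $\tau>0$, and let $\kappa=2\sqrt{\tau/(Md)}$. As $d\to\infty$, the central limit theorem shows that $M(\hat v_M-V)$ converges in law to $\mathcal N(-\tau,2\tau)$. So $\bP(\hat v_M\ge V+\tau/M)$ tends to the standard normal tail at $\sqrt{2\tau}$.

For $\delta<1/2$, a margin for $\hat v_M$ that is valid at level $1-\delta$ in all these instances must therefore be at least $n_\delta^2/(2M)$, where $n_\delta$ is the upper $\delta$-quantile of the standard normal law. As $\delta\to0$, this is asymptotic to our margin $\log(1/\delta)/M$.

\subsection{Non-quadratic costs and the Blaschke--Santal\'o inequality}

Let $U=\R^d$, $b=b_0(x)+\sigma(x)u$ and $r=r_0(x)+r_1(u)$, where $b_0$, $r_0$ and $\sigma$ have the regularity required in Assumption~\ref{ass}. Suppose that $r_1$ is convex and superlinear, with $\nabla^2r_1\le\lambda^{-1}I$. Then its conjugate $r_1^*$ is $\lambda$-strongly convex, and
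\[
H(x,p)=\langle p,b_0(x)\rangle+r_0(x)-r_1^*(-\sigma(x)^\top p).
\]
Hence $\lambda_*\ge\lambda$. Our results thus apply to problems with degenerate multiplicative noise, and to costs for which the Hopf--Cole transformation does not linearize the HJB equation.

Finally, return to the data of the previous subsection, now with a bounded continuous $g$. Put $f=g+\frac12|\cdot|^2$. Then $v=\frac12|W_1|^2-f^*(W_1)$ and $V=-\log\bE e^{-g(W_1)}$. Conditioning on $W_1$ shows that $a$ in \eqref{eq:exp} can be taken constant, so
\[
\inf_{a\in\R^d}\int e^{-f^*(x)-\langle a,x\rangle}\,\dd x\cdot\int e^{-f(x)}\,\dd x\le(2\pi)^d .
\]
This is the functional Blaschke--Santal\'o inequality \cite{AKM} for such $f$.

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass}, the concavity modulus $\lambda_*$ of the Hamiltonian decides how far a change of mean can improve the dual bound of \cite{LY}. If $\lambda_*=0$, no mean $\phi^{-1}(\bE\phi(\cdot))$ with $\phi\in C^2$ and $\phi'>0$ does better than the expectation in all instances. If $\lambda_*>0$, the antithetic exponential mean with rate $\lambda_*$ is valid and is the best such mean. The same constant is the optimal uniform rate in the Monte Carlo deviation bound.

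Two questions remain open. We do not know the best lower bound among all functionals of the law of $\bar v$ when $\lambda_*>0$. It would also be useful to have a version of \eqref{eq:main} with an explicit correction for the truncated noise used in computations.

\end{document}
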